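\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\KG}{K_{\mathrm{NNGP}}}
\newcommand{\KT}{K_{\mathrm{NTK}}}
\newcommand{\KU}{K_{\mathrm{UNK}}}

\title{A Unified Kernel for Noise-Free Neural Network Learning:\\ From the NTK to the NNGP Posterior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wide neural networks are described by two kernels: the Neural Tangent Kernel (NTK) for gradient descent and the Neural Network Gaussian Process (NNGP) kernel for Bayesian inference. Langevin dynamics connects them by injecting noise. Zhang, Chen, Tian and Lu asserted that a deterministic linear drift does the same, through a Unified Neural Kernel (UNK). In this paper, we show that the assertion fails for their scalar multiplier, and that a much stronger one holds when the multiplier is the matrix $(\operatorname{sgn}(i-j))_{i,j}$. With every layer trained and no noise after initialization, the kernel starts at the NTK and the law of the outputs converges to the full NNGP posterior. This holds at any fixed depth and for smooth convex losses, including the logistic loss. At width $n$ and time of order $\log n$, the error is $n^{-1/2+o(1)}$ for smooth activations and $n^{-1/6+o(1)}$ for ReLU. Time averages along a single run also recover the posterior. Besides, we determine the limit for skew-symmetric multipliers with a general spectrum. On a scale where the NNGP has order zero and the NTK has order one, they realize exactly the orders up to $1/2$.
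\end{abstract}

\noindent\textbf{Keywords:} Unified Neural Kernel, Neural Network Gaussian Process, Neural Tangent Kernel, Gradient Flow, Skew-Symmetric Multiplier, Convergence, Ergodicity

\section{Introduction}
Infinitely wide networks have two standard descriptions. A network with Gaussian weights is a Gaussian process, and conditioning it on data gives the NNGP posterior~\cite{neal,lee18,hron}. The same network trained by gradient descent follows a kernel method with the NTK~\cite{jacot}. The two predictors differ, and the ensemble produced by gradient descent is in general not a posterior at all~\cite{lee19}.

It is natural to ask for one training rule that displays both. Avidan et al.~\cite{avidan} obtained one by adding weight decay and white noise, and analyzed it with path integrals. The main theorem of Zhang et al.~\cite[Theorem 1]{unk} makes a bolder claim. It states that the noise-free flow
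\begin{equation}\label{eq:scalar}
\dif\Theta_t/\dif t=-\nabla\mathcal L(\Theta_t)-\lambda\Theta_0
\end{equation}
induces an exponentially damped tangent kernel, which equals the NTK if $\lambda t=0$ and tends to the NNGP kernel as $t\to\infty$ if $\lambda\ne0$. That statement concerns kernels only and has no error bound. Moreover, the drift in Eq.~\eqref{eq:scalar} merely rescales the initial weights, and for ReLU networks no such transition takes place (Proposition~\ref{prop:scalar}).

\begin{table}[ht]
\centering
\caption{Comparison with the two earlier unified kernels. A dash means that the property is not treated.}
\label{tab:compare}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Properties} & \textbf{Zhang et al.}~\cite{unk} & \textbf{Avidan et al.}~\cite{avidan} & \textbf{This paper}\\
\midrule
Noise during training & none & white noise & none\\
Law of the outputs & -- & formal, square loss & Theorem~\ref{thm:main}\\
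Finite-width error & -- & -- & Theorem~\ref{thm:main}\\
NNGP limit & fails (Proposition~\ref{prop:scalar}) & formal, square loss & Theorems~\ref{thm:main} and~\ref{thm:conv}\\
Kernels of other orders & -- & -- & Theorem~\ref{thm:order}\\
\bottomrule
\end{tabular}
\end{table}

In this paper, we prove that noise is nevertheless unnecessary. We keep a deterministic linear drift but make its multiplier skew-symmetric, so that it rotates the weights. In a wide network the rotation acts in two ways. It brings unused randomness of the initialization into the output, and it carries old gradient updates out of view. When the rotation frequencies follow the Cauchy law, these effects are in the exact balance that Bayesian inference requires. We thereby obtain a damped tangent kernel of the form proposed in~\cite{unk}, and also the law of the trained network, a finite-width error bound over polynomially long times, and convergence to the NNGP posterior for non-Gaussian likelihoods. Other frequency laws give a continuum of kernels. Table~\ref{tab:compare} summarizes the comparison.

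Section~\ref{sec:pre} fixes the setting and reviews earlier work. Section~\ref{sec:unk} states the main theorem and discusses examples. Section~\ref{sec:conv} treats convergence and ergodicity, and Section~\ref{sec:end} concludes. All proofs are in the appendix.

\section{Preliminary}\label{sec:pre}
We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathcal W_2$ for the quadratic Wasserstein distance. Convolution means $(R*u)_t=\int_0^tR(t-s)u_s\dif s$. A \emph{test function} is a $C^2$ function that is bounded by $1$ together with its first two derivatives. Constants $C$ may depend on the depth, the data, the activation, the loss and the other fixed parameters. They never depend on the width $n$ or the horizon $T$.

\subsection{NNGP and NTK}
Consider $L\ge1$ hidden layers of width $n$ in the NTK parametrization, with $\sigma>0$ and $\sigma_b\ge0$:
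\begin{equation}\label{eq:net}
\left\{\begin{aligned}
&z^0=(\sigma x/\sqrt{n_0},\ \sigma_b),\qquad h^l=W^lz^{l-1},\qquad s^l=\phi(h^l)\quad(l\in[L]),\\
&z^l=(\sigma s^l/\sqrt n,\ \sigma_b)\quad(1\le l<L),\qquad z^L=\sigma s^L/\sqrt n,\qquad f(x;\Theta)=\langle w,z^L\rangle .
\end{aligned}\right.
\end{equation}
The last column of $W^l$ is the bias. The parameter is $\Theta=(W^1,\dots,W^L,w)$, and $\Theta_0$ has independent $\mathcal N(0,1)$ entries. Fix inputs $x_1,\dots,x_N\in\R^{n_0}$, training and test points together, with $z^0(x_i)\neq0$. Kernels are $N\times N$ matrices on these inputs and need not be invertible. We put $f(\Theta)=(f(x_i;\Theta))_{i\in[N]}$ and $\mathcal L(\Theta)=\ell(f(\Theta))$. Two assumptions hold throughout.
\begin{itemize}
\item The loss $\ell:\R^N\to[0,\infty)$ is convex and $C^3$, with $\nabla^2\ell\preceq\beta I$ and bounded third derivatives. The square and logistic losses qualify.
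\item The activation $\phi$ is nonconstant and Lipschitz, and $\phi'$ is Lipschitz on each interval cut out by a finite set of \emph{kinks}. We set $\kappa=1$ if $\phi$ is $C^3$ with bounded $\phi',\phi'',\phi'''$ (tanh, softplus, GELU), and $\kappa=1/3$ otherwise (ReLU).
\end{itemize}

\paragraph{Neural Network Gaussian Process (NNGP).} For $c\in[-1,1]$, let $S^0(c;x,x')=\langle z^0(x),z^0(x')\rangle$ and
\begin{equation}\label{eq:rec}
S^l(c;x,x')=\sigma^2\E[\phi(u)\phi(u')]+\sigma_b^2\mathbf 1_{l<L},\qquad
\dot S^l(c;x,x')=\sigma^2\E[\phi'(u)\phi'(u')].
\end{equation}
Here $(u,u')$ is centered Gaussian with covariance $cS^{l-1}(c;x,x')$ and variances $S^{l-1}(1;x,x)$ and $S^{l-1}(1;x',x')$, which are positive. Put $\cK(c)=cS^L(c)$. The NNGP kernel is $\KG=\cK(1)$. The NNGP posterior at temperature $|\lambda|>0$ is the probability measure
\[
\pi_\lambda(\dif F)\ \propto\ \exp(-\ell(F)/|\lambda|)\ \mathcal N(0,\KG)(\dif F).
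\]
For the square loss, this is Gaussian process regression with noise variance $|\lambda|$.

\paragraph{Neural Tangent Kernel (NTK).} With entrywise products, let
\begin{equation}\label{eq:H}
H(c)=S^L(c)+\sum_{l=1}^LS^{l-1}(c)\prod_{j=l}^L\big(c\,\dot S^j(c)\big).
\end{equation}
Then $\KT=H(1)$. The following expansion links the two kernels. Related identities appear in~\cite{simon,avidan}.
\begin{lemma}\label{lem:series}
There are positive semidefinite matrices $K_k$ such that $\cK(c)=\sum_{k\ge1}c^kK_k$ and $H(c)=\sum_{k\ge1}kc^{k-1}K_k$ on $[-1,1]$. In particular, $\KG=\sum_kK_k$ and $\KT=\sum_kkK_k$.
\end{lemma}
For $\nu\le1$ we call $\sum_kk^\nu K_k$ the \emph{neural kernel of order $\nu$}. This makes precise the description in~\cite{unk} of the NNGP and the NTK as kernels of orders zero and one.

\subsection{Related Studies}
Neal~\cite{neal} and Lee et al.~\cite{lee18} identified the Gaussian limit of the prior, and Hron et al.~\cite{hron} proved that the posteriors converge as well. Jacot et al.~\cite{jacot} introduced the NTK. Arora et al.~\cite{arora} and Allen-Zhu et al.~\cite{als} gave finite-width estimates. We adapt the Gaussian conditioning of the former and the counting of neurons near a kink from the latter. Recently, Mosig Garc\'ia~\cite{mosig} obtained the rate $\sqrt{\log n/n}$ for ordinary gradient descent over a fixed training time, for general architectures with smooth activations. In these training results the weights stay near $\Theta_0$.

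Noise-free routes to a posterior are known for the square loss. Training only the readout samples the NNGP posterior~\cite{matthews,lee19}. When all layers are trained, the schemes of He et al.~\cite{he} and Calvo-Ord\'o\~nez et al.~\cite{calvo} lead to the Gaussian process whose prior covariance is the NTK. We know of no earlier noise-free gradient flow on all layers that provably reaches the NNGP posterior.

With noise, the finite-width posterior is the invariant law by construction, and Tiwary et al.~\cite{tiwary} bound its Poincar\'e constant for bounded smooth activations. The work closest to ours is that of Avidan et al.~\cite{avidan}. Our kernel for the sign matrix coincides with the stationary case of their Neural Dynamical Kernel. The integral equation for the square loss and the identity between the integrated kernel and the NNGP kernel are due to them, and such an integral also appears in the appendix of~\cite{unk}. Our contribution is to derive this limit rigorously from a dynamics with neither noise nor weight decay, and to place it in a larger family.

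That a linear conservative flow with Gaussian initial data can imitate an Ornstein--Uhlenbeck process goes back to the heat bath of Ford, Kac and Mazur~\cite{fkm}; see also~\cite{lp}. We borrow this idea but attach no bath. The weights of the network play that role themselves.

\section{The Unified Kernel}\label{sec:unk}
Let $A$ be a skew-symmetric $n\times n$ matrix. Let $D$ be a diagonal matrix of independent uniform signs, drawn once and independently of $\Theta_0$. For $\lambda\in\R$ we study
\begin{equation}\label{eq:flow}
\frac{\dif\Theta_t}{\dif t}=-\nabla\mathcal L(\Theta_t)-\lambda\mathcal A\Theta_t,\qquad
\mathcal A\Theta=(AW^1,\dots,AW^L,\ DAD\,w).
\end{equation}
This is the rule with drift $-\lambda\Theta_{t'}$ from~\cite[Section 3.2]{unk}, taken at $t'=t$ and with a matrix multiplier. The signs prevent the readout from turning together with the last hidden layer. Our main example is the \emph{sign matrix}
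\begin{equation}\label{eq:sign}
A_{ij}=\operatorname{sgn}(i-j).
\end{equation}
By prefix sums, its drift costs a constant number of operations per parameter.

More generally, let $\mu$ be a symmetric probability measure on $\R$ with $\mu(|\omega|>u)\le Cu^{-\alpha}$ for some $\alpha\in(0,1]$, and let $\rho(t)=\int\cos(\omega t)\mu(\dif\omega)$. Let $\omega_k$ be the quantile of $\mu$ at level $1-\frac{2k-1}{2n}$, taking the midpoint if it is not unique. The \emph{multiplier with spectrum $\mu$} is
\begin{equation}\label{eq:A}
A_{ij}=\frac1n\sum_{k=1}^n\omega_k\sin\frac{\pi(2k-1)(i-j)}{n}.
\end{equation}
The standard Cauchy law has $\alpha=1$ and $\rho(t)=e^{-|t|}$, and it gives exactly the sign matrix (Lemma~\ref{lem:A}).

If $\phi$ has kinks, we read Eq.~\eqref{eq:flow} as a differential inclusion. Let $\mathcal J(\Theta)$ be the convex hull of the Jacobians of $f$ that backpropagation produces when $\phi'$ at a kink takes any value between the one-sided derivatives. A solution is an absolutely continuous curve satisfying Eq.~\eqref{eq:flow} almost everywhere, with $\nabla\mathcal L=J_t^\top\nabla\ell(f(\Theta_t))$ for a measurable $J_t\in\mathcal J(\Theta_t)$. Solutions exist for all time (Appendix~\ref{app:aux}). Our results hold for every solution chosen measurably in $(\Theta_0,D)$.

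\subsection{Existence and Limiting Properties}
Define
\begin{equation}\label{eq:unk}
\KU(t)=\rho(\lambda t)\,H(\rho(\lambda t))=\sum_{k\ge1}k\,\rho(\lambda t)^kK_k .
\end{equation}
Let $G$ be the continuous centered Gaussian process in $\R^N$ with $\E[G_tG_s^\top]=\cK(\rho(\lambda(t-s)))$. Let $F$ be the unique continuous solution of
\begin{equation}\label{eq:volterra}
F_t=G_t-\int_0^t\KU(t-s)\nabla\ell(F_s)\dif s .
\end{equation}
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $A$ be the multiplier with spectrum $\mu$, let $0<\gamma<\gamma_*:=\kappa\alpha/(1+\alpha)$, and let $m\ge1$. There is a constant $C$ such that, for all $n$, $T\ge1$, $t_1,\dots,t_m\in[0,T]$ and all test functions $\psi$,
\begin{equation}\label{eq:main}
\big|\E\psi\big(f(\Theta_{t_1}),\dots,f(\Theta_{t_m})\big)-\E\psi(F_{t_1},\dots,F_{t_m})\big|\le C\,T^3n^{-\gamma}.
\end{equation}
For fixed $t,t'\ge0$ and $c=\rho(\lambda(t-t'))$, the following limits hold in probability as $n\to\infty$:
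\begin{equation}\label{eq:kernels}
\langle z^l(x;\Theta_t),z^l(x';\Theta_{t'})\rangle\to S^l(c;x,x'),\qquad
\langle\nabla f(x;\Theta_t),\nabla f(x';\Theta_{t'})\rangle\to H(c;x,x').
\end{equation}
The limit has the following properties.
\begin{itemize}
\item[(i)] If $\lambda=0$ or $t=0$, then $\KU(t)=\KT$. For $\lambda=0$, Eq.~\eqref{eq:volterra} is the NTK flow $\dot F=-\KT\nabla\ell(F)$.
\item[(ii)] If $A$ is the sign matrix and $\lambda\ne0$, then as $t\to\infty$,
\[
|\lambda|\int_0^t\KU(s)\dif s\to\KG\qquad\text{and}\qquad\mathrm{Law}(F_t)\to\pi_\lambda .
\]
\end{itemize}
\end{theorem}

For the sign matrix, $\gamma_*=1/2$ for smooth activations and $\gamma_*=1/6$ for ReLU, and Eq.~\eqref{eq:kernels} gives
\[
\KU(t;x,x')=e^{-|\lambda|t}\lim_{n\to\infty}\langle\nabla f(x;\Theta_t),\nabla f(x';\Theta_0)\rangle .
\]
This is the form sought in~\cite{unk}, down to the absolute value of $\lambda$. The kernel itself tends to zero. Its accumulated effect on the outputs is what tends to the NNGP kernel.

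The weights move a distance comparable to $|\Theta_0|$, so the network cannot be linearized at $\Theta_0$. We linearize along the free rotation $e^{-\lambda t\mathcal A}\Theta_0$ instead. The positive definiteness of $\KU$ in time then replaces Gr\"onwall's inequality, which makes the error polynomial in $T$. The full proof is in Appendix~\ref{app:main}.

\subsection{Examples and Consequences}
\paragraph{Example related to a scalar multiplier.} We first show why Eq.~\eqref{eq:scalar} had to be changed.
\begin{proposition}\label{prop:scalar}
Let $\phi$ be the ReLU, let $\sigma_b=0$, and let $\Theta_t$ solve Eq.~\eqref{eq:scalar}. For fixed $t$ with $\lambda t\ne1$, in probability,
\begin{align*}
\langle z^L(x;\Theta_t),z^L(x';\Theta_t)\rangle&\to(1-\lambda t)^{2L}\KG(x,x'),\\
\langle\nabla f(x;\Theta_t),\nabla f(x';\Theta_t)\rangle&\to(1-\lambda t)^{2L}\KT(x,x').
\end{align*}
\end{proposition}
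In~\cite{unk} the kernel is defined by the first inner product and evaluated as a scalar multiple of the second. Each keeps its shape for all time, whereas $\KG$ and $\KT$ are in general not proportional (take $L=1$ and two orthogonal inputs). Hence neither passes from the NTK to the NNGP kernel. The proof is in Appendix~\ref{app:scalar}.

\paragraph{Example related to general spectra.} The spectrum decides which kernel method the network ends up performing.
\begin{theorem}\label{thm:order}
Let $\ell(F)=\frac12\sum_{i\in\mathcal I}(F_i-y_i)^2$ for a training set $\mathcal I\subset[N]$. Let $\lambda\neq0$ and $\rho\in L^1(\R)$, and put
\[
a_k=k\int_0^\infty\rho(t)^k\dif t,\qquad K_\mu=\sum_{k\ge1}a_kK_k .
\]
As $t\to\infty$, $F_t$ converges in law to a Gaussian vector with mean $K_\mu(\cdot,\mathcal I)\,(K_\mu(\mathcal I,\mathcal I)+|\lambda|I)^{-1}y$. Moreover:
\begin{itemize}
\item[(i)] For every $\nu\le1/2$, a symmetric stable law of index $1/(1-\nu)$ gives $a_k=k^\nu$ for all $k$.
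\item[(ii)] Every $\mu$ with $\rho\in L^1$ has $a_k=O(\sqrt k)$. Thus the weights $k^\nu$ with $\nu>1/2$ are not attainable.
\item[(iii)] If $\rho$ is nonincreasing on $[0,\infty)$ and $a_k=1$ for all $k$, then $\mu$ is the standard Cauchy law.
\end{itemize}
\end{theorem}
For instance, a Gaussian spectrum yields ridge regression with $\sum_k\sqrt k\,K_k$, halfway between the NNGP kernel and the NTK. The proof is in Appendix~\ref{app:order}.

\section{Convergence and Ergodicity}\label{sec:conv}
We now quantify part (ii) of Theorem~\ref{thm:main}, for any loss satisfying our assumption.
\begin{theorem}\label{thm:conv}
Let $A$ be the sign matrix, $\lambda\ne0$ and $0<\gamma<\kappa/2$. For all $t\ge0$,
\begin{equation}\label{eq:w2}
\mathcal W_2^2(\mathrm{Law}(F_t),\pi_\lambda)\le\frac{2\,\|\KT\|\,\E\ell(G_0)}{|\lambda|}\,e^{-2|\lambda|t}.
\end{equation}
For all $n$, $T\ge1$ and all test functions $\psi$,
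\begin{align}
\Big|\E\psi(f(\Theta_T))-\int\psi\dif\pi_\lambda\Big|&\le C\big(e^{-|\lambda|T}+T^3n^{-\gamma}\big),\label{eq:ensemble}\\
\E\Big|\frac1T\int_0^T\psi(f(\Theta_t))\dif t-\int\psi\dif\pi_\lambda\Big|^2&\le C\big(T^{-1}+T^3n^{-\gamma}\big).\label{eq:ergodic}
\end{align}
\end{theorem}
No lower bound on a kernel eigenvalue is needed. At $T=\log n/(2|\lambda|)$, Eq.~\eqref{eq:ensemble} says that the trained network is a posterior sample up to an error $n^{-\kappa/2+o(1)}$. At $T=n^{\gamma/4}$, Eq.~\eqref{eq:ergodic} says that for most initializations one deterministic trajectory computes the posterior expectation of $\psi$. The proof is in Appendix~\ref{app:conv}.

\section{Conclusions}\label{sec:end}
We proved that gradient flow with a skew-symmetric linear drift unifies the NTK and the NNGP without training noise. The sign matrix leads to the full NNGP posterior, and other spectra lead to the kernels of every order up to $1/2$. The results are for fixed data and depth, and for times up to a power of the width. We make no claim about $t\to\infty$ at fixed width. The sign matrix has norm of order $n$, so the flow is stiff, and its discretization remains to be studied.

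\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Full Proof of Lemma~\ref{lem:series}}
Let $q_x=S^{l-1}(1;x,x)$, and let $b_j(x)$ be the coefficients of $\phi(\sqrt{q_x}\,\cdot)$ in the orthonormal Hermite basis. Mehler's formula gives
\[
\E[\phi(u)\phi(u')]=\sum_{j\ge0}b_j(x)b_j(x')\Big(\frac{cS^{l-1}(c;x,x')}{\sqrt{q_xq_{x'}}}\Big)^j .
\]
By induction and the Schur product theorem, $S^l(c)$ is a power series with positive semidefinite coefficients. Their diagonal entries sum to $S^l(1;x,x)<\infty$, so the series converges absolutely on $[-1,1]$. This defines the $K_k$.

The derivative of $\E[\phi(u)\phi(u')]$ in the covariance is $\E[\phi'(u)\phi'(u')]$ (Price's formula). Hence, for $|c|<1$,
\[
\partial_c(cS^l)=S^l+c\,\dot S^l\,\partial_c(cS^{l-1}),
\]
which unfolds to $\cK'=H$. The Hermite expansion of $\phi'$ shows that $H$ is continuous on $[-1,1]$. Letting $c\uparrow1$ gives $\sum_kk\tr K_k<\infty$, and the identity extends to the endpoints. \qed

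\subsection{The Multiplier and the Flow}
\begin{lemma}\label{lem:A}
For the matrix~\eqref{eq:A}, all diagonal entries of $e^{tA}$ equal one number $\rho_n(t)$, and
\[
|\rho_n(t)-\rho(t)|\le C\big((1+|t|)/n\big)^{\alpha/(1+\alpha)}.
\]
For the standard Cauchy law, $A$ is the sign matrix.
\end{lemma}
\begin{proof}
Let $\vartheta_k=\pi(2k-1)/n$. The vectors $u_k=n^{-1/2}(e^{-\mathrm ij\vartheta_k})_{j\in[n]}$ form an orthonormal basis. Since $\omega_{n+1-k}=-\omega_k$, we have $A=\sum_k\mathrm i\omega_ku_ku_k^*$. Thus every diagonal entry of $e^{tA}$ is $\int\cos(\omega t)\mu_n(\dif\omega)$, where $\mu_n$ is the empirical law of the $\omega_k$. The distribution functions of $\mu_n$ and $\mu$ differ by at most $1/n$. Integrating by parts on $[-b,b]$ and bounding the tails gives
\[
|\rho_n(t)-\rho(t)|\le C\big((1+b|t|)/n+b^{-\alpha}\big).
\]
Take $b=(n/(1+|t|))^{1/(1+\alpha)}$.

For the last claim, let $Ze_j=e_{j+1}$ for $j<n$ and $Ze_n=-e_1$. Then $Z^n=-I$ and $Zu_k=e^{\mathrm i\vartheta_k}u_k$. The sign matrix equals $Z+\dots+Z^{n-1}=(I+Z)(I-Z)^{-1}$. Its eigenvalue on $u_k$ is $\mathrm i\cot(\vartheta_k/2)$, and $\cot(\vartheta_k/2)$ is the Cauchy quantile $\omega_k$.
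\end{proof}

An absolutely continuous function has derivative zero almost everywhere on each level set. Applied to the pre-activations, this gives the chain rule along any absolutely continuous curve: for almost every $t$, $\frac{\dif}{\dif t}f(\Theta_t)=J\dot\Theta_t$ for all $J\in\mathcal J(\Theta_t)$. The map $\mathcal J$ is upper semicontinuous with compact convex values, so Eq.~\eqref{eq:flow} has local solutions~\cite[Chapter 2]{aubin}. They do not blow up, because $\mathcal L\ge0$ and
\[
\frac{\dif}{\dif t}\Big(\mathcal L+\frac{|\Theta|^2}2\Big)=-|\nabla\mathcal L|^2-\langle\nabla\mathcal L,\Theta+\lambda\mathcal A\Theta\rangle\le(1+|\lambda|\|A\|)^2|\Theta|^2 .
\]
Below, $\phi'$ is the right derivative at a kink, and $J(\Theta)\in\mathcal J(\Theta)$ is the corresponding Jacobian.

\subsection{Two Networks Related by a Rotation}
For deterministic $y>0$, write $X\prec y$ or $X=O_\prec(y)$ if $(\E|X|^q)^{1/q}\le C_{q,\epsilon}n^\epsilon y$ for all $q\ge1$ and $\epsilon>0$. Such bounds can be added and multiplied. Uniform bounds pass to maxima of $n$ terms and, by Minkowski's inequality, to integrals over a parameter. We use three standard facts~\cite{vershynin,pisier}.
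\begin{itemize}
\item[(F1)] At $\Theta_0$ we have $\|W^l\|\prec\sqrt n$ and $|w|\prec\sqrt n$.
\item[(F2)] If $X$ has independent standard Gaussian entries or independent uniform signs, then $\|X^\top MX-\tr M\|_{L^q}\le C_q\|M\|_{\mathrm F}$, where $\|\cdot\|_{\mathrm F}$ is the Frobenius norm.
\item[(F3)] If $X$ is standard Gaussian and $\Phi$ is locally Lipschitz, then $\|\Phi(X)-\E\Phi(X)\|_{L^q}\le C_q\|\nabla\Phi(X)\|_{L^q}$.
\end{itemize}

Let $\bar W^l$ be $W^l$ without its bias column, and let $d^l=\phi'(h^l)$. Backpropagation reads
\[
v^L=\frac{\sigma w}{\sqrt n},\quad \delta^l=d^l\odot v^l,\quad v^{l-1}=\frac{\sigma}{\sqrt n}(\bar W^l)^\top\delta^l,\qquad
\nabla_{W^l}f=\delta^l(z^{l-1})^\top,\quad\nabla_wf=z^L .
\]
At $\Theta_0$, (F1) gives $|z^l|,|v^l|,|\delta^l|,\|J\|\prec1$. Also $v^l=n^{-1/2}Mw$, where $M$ depends only on the hidden weights and $\|M\|\prec1$. Conditioning on those weights gives
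\begin{equation}\label{eq:deloc}
\langle u,v^l\rangle\prec n^{-1/2}\quad\text{for every unit vector $u$ depending only on the hidden weights.}
\end{equation}
In particular, $\max_i|v_i^l|\prec n^{-1/2}$.

\begin{lemma}\label{lem:two}
Let $U$ be a deterministic orthogonal matrix whose diagonal entries all equal $c_n$. Put $V=DUD$ and $\cU\Theta=(UW^1,\dots,UW^L,Vw)$. Let $c\in[-1,1]$ and $\zeta=n^{-1/2}+|c_n-c|$. Evaluate unprimed quantities at $(x,\Theta_0)$, primed ones at $(x',\cU\Theta_0)$, and kernels at $(x,x')$. Uniformly in $U$ and $c$,
\begin{align}
\langle z'^l,z^l\rangle-S^l(c)&\prec\zeta,&\langle z'^L,Vz^L\rangle-\cK(c)&\prec\zeta,\label{eq:fwd}\\
\langle\nabla f',\nabla f\rangle-H(c)&\prec\zeta^\kappa,&\langle\nabla f',\cU\nabla f\rangle-cH(c)&\prec\zeta^\kappa.\label{eq:bwd}
\end{align}
Moreover, for $\iota\ge1/n$,
\begin{equation}\label{eq:kink}
\#\{i:\ h_i^l\text{ is within $\iota$ of a kink}\}\prec n\iota .
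\end{equation}
\end{lemma}

\begin{proof}
Given $D$, the vector $\cU\Theta_0$ is standard Gaussian. Bounds on a single network therefore hold for primed quantities too.

\emph{Step 1: forward pass.} We prove the first bound in Eq.~\eqref{eq:fwd} by induction on $l$, for all $U,c,x,x'$ at once. The case $l=0$ is exact. The choice $U=I$, $c=1$, $x=x'$ controls the squared norms.

Condition on $W^1,\dots,W^{l-1}$. Since $h^l=W^lz^{l-1}$ and $h'^l=UW^lz'^{l-1}$, each pair $(h_i^l,h_i'^l)$ is Gaussian with the same covariance matrix $\hat\Sigma$. Its diagonal entries are $|z^{l-1}|^2$ and $|z'^{l-1}|^2$, and its off-diagonal entry is $c_n\langle z'^{l-1},z^{l-1}\rangle$. By induction $\hat\Sigma-\Sigma\prec\zeta$, where $\Sigma$ is the covariance matrix in Eq.~\eqref{eq:rec}. The pairs are dependent, but the gradient of $n^{-1}\langle s'^l,s^l\rangle$ in $W^l$ has norm at most
\[
Cn^{-1}\big(|z^{l-1}||s'^l|+|z'^{l-1}||s^l|\big)\prec n^{-1/2}.
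\]
So (F3) gives $n^{-1}\langle s'^l,s^l\rangle=\E_{\hat\Sigma}[\phi(u)\phi(u')]+O_\prec(n^{-1/2})$. This expectation is locally Lipschitz in the two standard deviations. By Price's formula it is also Lipschitz in the correlation on $[-1,1]$. It is at most $C(1+\|\hat\Sigma\|)$ in absolute value, and $\Sigma$ has a fixed positive diagonal. Hence it differs from $\E_\Sigma[\phi(u)\phi(u')]$ by at most $C\|\hat\Sigma-\Sigma\|$, which closes the induction.

Next, $\langle z'^L,Vz^L\rangle=\sum_{i,j}D_{ii}D_{jj}\,z_i'^LU_{ij}z_j^L$ is a quadratic form in the signs, which are independent of $z^L$ and $z'^L$. Its trace is $c_n\langle z'^L,z^L\rangle$, and its Frobenius norm is at most $|z^L|\max_i|z_i'^L|\prec n^{-1/2}$. Now (F2) gives the second bound in Eq.~\eqref{eq:fwd}.

\emph{Step 2: derivatives of the activation.} Given the lower layers, the $h_i^l$ are independent $\mathcal N(0,|z^{l-1}|^2)$ variables. By Step 1, $|z^{l-1}|^2\ge S^{l-1}(1;x,x)/2$ outside an event of probability $O(n^{-q})$ for every $q$. The count in Eq.~\eqref{eq:kink} is then binomial with success probability at most $C\iota$, which proves that bound. We claim that
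\begin{equation}\label{eq:dd}
\sigma^2n^{-1}\langle d'^l,d^l\rangle-\dot S^l(c)\prec\zeta^\kappa .
\end{equation}
Let $\chi$ be a $C^2$ function with $|\chi|\le C$, $|\chi'|\le C/\iota$ and $|\chi''|\le C/\iota^2$. By (F3), and by Gaussian interpolation between $\hat\Sigma$ and $\Sigma$,
\[
n^{-1}\langle\chi(h'^l),\chi(h^l)\rangle-\E_\Sigma[\chi(u)\chi(u')]\prec n^{-1/2}\iota^{-1}+\zeta\iota^{-2}.
\]
If $\kappa=1$, take $\chi=\phi'$ and $\iota=1$. Otherwise let $\chi$ be a mollification of $\phi'$ at scale $\iota=\zeta^{1/3}$. Then $|\chi-\phi'|$ is bounded, and is at most $C\iota$ at distance more than $\iota$ from the kinks. By Eq.~\eqref{eq:kink}, replacing $\chi$ by $\phi'$ changes the average by $O_\prec(\iota)$. It changes the expectation by $O(\iota)$. This proves Eq.~\eqref{eq:dd}.

\emph{Step 3: backward pass.} Let $(Y,y)$ be $(I,1)$ or $(U,c)$. Put
\[
B_Y^l=\langle\delta'^l,Y\delta^l\rangle=(v'^l)^\top Mv^l,\qquad M=\operatorname{diag}(d'^l)\,Y\operatorname{diag}(d^l).
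\]
The matrix $M$ depends only on $W^1,\dots,W^l$, and $\|M\|\le C$. By Eq.~\eqref{eq:dd}, $\sigma^2n^{-1}\tr M=y\dot S^l(c)+O_\prec(\zeta^\kappa)$. With the convention $B_U^{L+1}=c$, we show that
\begin{equation}\label{eq:B}
B_Y^l=y\,\dot S^l(c)\,B_U^{l+1}+O_\prec(\zeta^\kappa).
\end{equation}

For $l=L$ we have $B_Y^L=\sigma^2n^{-1}w^\top V^\top Mw$. Apply (F2) first to $w$ and then to the signs, using $\sum_{i,j}U_{ij}^2M_{ij}^2\le Cn$. This gives
\[
w^\top V^\top Mw=\sum_{i,j}D_{ii}D_{jj}U_{ij}M_{ij}+O_\prec(\sqrt n)=c_n\tr M+O_\prec(\sqrt n),
\]
and Eq.~\eqref{eq:B} follows.

For $l<L$, put $W=\bar W^{l+1}$, $p=\delta^{l+1}$ and $p'=U^\top\delta'^{l+1}$. Then
\[
v^l=\sigma n^{-1/2}W^\top p,\qquad v'^l=\sigma n^{-1/2}W^\top p',\qquad\langle p',p\rangle=B_U^{l+1}.
\]
Let $P$ be the orthogonal projection onto the span of $s^l$ and $s'^l$, and let $P^\perp=I-P$. Eq.~\eqref{eq:deloc} also applies to $v'^l$, because $Vw$ is standard Gaussian and independent of the hidden weights. Hence $|Pv^l|,|Pv'^l|\prec n^{-1/2}$, and
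\[
B_Y^l=\sigma^2n^{-1}\,p'^\top WP^\perp MP^\perp W^\top p+O_\prec(n^{-1/2}).
\]
Condition on $D$, on all parameters other than $W$, and on $WP$. These determine both forward passes, and therefore $M$, $p$ and $p'$. The conditional law of $WP^\perp$ is that of $\tilde WP^\perp$, with $\tilde W$ a fresh standard Gaussian matrix. As a quadratic form in $\tilde W$, the main term has trace $\sigma^2n^{-1}\langle p',p\rangle\tr(P^\perp M)$ and Frobenius norm at most $Cn^{-1/2}|p||p'|$. Since $|\tr(PM)|\le C$, (F2) gives Eq.~\eqref{eq:B}.

Iterating Eq.~\eqref{eq:B} yields $B_Y^l=y\prod_{j=l}^L(c\dot S^j(c))+O_\prec(\zeta^\kappa)$. Finally,
\begin{align*}
\langle\nabla f',\nabla f\rangle&=\langle z'^L,z^L\rangle+\sum\nolimits_lB_I^l\langle z'^{l-1},z^{l-1}\rangle,\\
\langle\nabla f',\cU\nabla f\rangle&=\langle z'^L,Vz^L\rangle+\sum\nolimits_lB_U^l\langle z'^{l-1},z^{l-1}\rangle .
\end{align*}
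Comparison with Eq.~\eqref{eq:H} proves Eq.~\eqref{eq:bwd}.
\end{proof}

\subsection{Stability of the Network and of the Limit Equation}
\begin{lemma}\label{lem:pert}
For $1\le r\le\sqrt n$, let $\eta(\Theta)=\sup\{\|J-J(\Theta)\|:\ |\Delta|\le r,\ J\in\mathcal J(\Theta+\Delta)\}$. Then
\[
\eta(\Theta_0)\prec rn^{-\kappa/2}\qquad\text{and}\qquad\sup_{|\Delta|\le r}|z^l(\Theta_0+\Delta)-z^l(\Theta_0)|\prec rn^{-1/2}.
\]
\end{lemma}
\begin{proof}
Tildes denote quantities at $\Theta_0+\Delta$. Every bound below holds for the supremum over $\Delta$ and over the choices at kinks. We have $\|\tilde W^l\|\prec\sqrt n$ and
\[
|\tilde h^l-h^l|\le r|z^{l-1}|+\|\tilde W^l\||\tilde z^{l-1}-z^{l-1}|.
\]
By induction, $|\tilde h^l-h^l|\prec r$ and $|\tilde z^l-z^l|\prec rn^{-1/2}$.

If $\kappa=1$, then $|\tilde d^l-d^l|\prec r$. Otherwise, for $\iota=n^{-1/3}$,
\[
|\tilde d_i^l-d_i^l|\le C|\tilde h_i^l-h_i^l|/\iota+C\,\mathbf 1\{h_i^l\text{ is within $\iota$ of a kink}\},
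\]
so $|\tilde d^l-d^l|\prec r/\iota+\sqrt{n\iota}$ by Eq.~\eqref{eq:kink}. In both cases $|\tilde d^l-d^l|\prec rn^{(1-\kappa)/2}$. Now $|\tilde v^L-v^L|\le\sigma r/\sqrt n$, and
\begin{align*}
|\tilde\delta^l-\delta^l|&\le C|\tilde v^l-v^l|+|\tilde d^l-d^l|\max_i|v_i^l|,\\
|\tilde v^{l-1}-v^{l-1}|&\le\sigma n^{-1/2}\big(\|\tilde W^l\||\tilde\delta^l-\delta^l|+r|\delta^l|\big).
\end{align*}
Downward induction with Eq.~\eqref{eq:deloc} gives $|\tilde\delta^l-\delta^l|\prec rn^{-\kappa/2}$. Since $|\tilde z^l|\prec1$, the same bound holds for the Jacobians, and it passes to their convex hull.
\end{proof}

From now on write $R=\KU$. Each $\rho^k$ is an even characteristic function and each $K_k$ is positive semidefinite. Hence $(t,s)\mapsto R(t-s)$ is a bounded, continuous, positive semidefinite matrix kernel. This fact and the Cauchy--Schwarz inequality for such kernels give the classical estimates~\cite{gls}
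\begin{equation}\label{eq:Q}
\begin{gathered}
Q_t(u):=\int_0^t\langle u_s,(R*u)_s\rangle\dif s=\frac12\iint_{[0,t]^2}u_s^\top R(s-s')u_{s'}\dif s\dif s'\ge0,\\
|(R*u)_t|^2\le2\|R(0)\|\,Q_t(u).
\end{gathered}
\end{equation}
For $g\in\mathcal X:=C([0,T];\R^N)$, let $\mathsf F[g]$ be the solution of $F=g-R*\nabla\ell(F)$. It exists and is unique by Picard iteration. The process $G$ has a continuous version by Kolmogorov's criterion, because it is Gaussian and
\[
\E|G_t-G_s|^2\le2\big(1-\rho(\lambda(t-s))\big)\tr\KT\le C|t-s|^{\alpha/2}.
\]
Thus $F=\mathsf F[G]$ is well defined.

\begin{lemma}\label{lem:stable}
For all $g,e\in\mathcal X$ and $t\le T$, we have $|\mathsf F[g+e]_t-\mathsf F[g]_t-e_t|\le C\|e\|_{L^2[0,t]}$.
\end{lemma}
\begin{proof}
Put $u=\nabla\ell(\mathsf F[g+e])-\nabla\ell(\mathsf F[g])$, so that $\mathsf F[g+e]-\mathsf F[g]=e-R*u$. Since $\ell$ is convex and $\beta$-smooth, $\langle u_s,e_s-(R*u)_s\rangle\ge|u_s|^2/\beta$. Therefore
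\[
Q_t(u)\le\int_0^t\big(\langle u_s,e_s\rangle-|u_s|^2/\beta\big)\dif s\le\frac\beta4\|e\|_{L^2[0,t]}^2 .
\]
Apply Eq.~\eqref{eq:Q}.
\end{proof}

\section{Full Proof of Theorem~\ref{thm:main}}\label{app:main}
We may assume that $n$ is large and $T^3n^{-\gamma}\le1$, since otherwise Eq.~\eqref{eq:main} is trivial. Put $\epsilon=(\gamma_*-\gamma)/4$ and $r=n^{2\epsilon}\sqrt T\le\sqrt n$. Define
\[
\cU_t=e^{-\lambda t\mathcal A},\quad\xi_t=\cU_t\Theta_0,\quad g_t=f(\xi_t),\quad f_t=f(\Theta_t),\quad p_t=\nabla\ell(f_t).
\]
Variation of constants gives
\begin{equation}\label{eq:duhamel}
\Delta_t:=\Theta_t-\xi_t=-\int_0^t\cU_{t-s}J_s^\top p_s\dif s .
\end{equation}

\paragraph{Step 1: a good event.} The triple $(\xi_s,\xi_t,D)$ has the law of $(\Theta_0,\cU_{t-s}\Theta_0,D)$. So Lemma~\ref{lem:two} applies with $U=e^{-\lambda(t-s)A}$ and $c=\rho(\lambda(t-s))$. By Lemma~\ref{lem:A}, both $\zeta$ and $\zeta^\kappa$ are at most $C\sqrt T\,n^{-\gamma_*}$ for $s,t\in[0,T]$. With $J_t^0=J(\xi_t)$ and $\eta_t=\eta(\xi_t)$, let
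\[
\cE(t,s)=\|J_t^0\,\cU_{t-s}(J_s^0)^\top-R(t-s)\|+\eta_t\|J_s^0\|+\eta_s\|J_t^0\|+\eta_t\eta_s .
\]
Lemmas~\ref{lem:two} and~\ref{lem:pert} give $\cE(t,s)\prec\sqrt T\,n^{-\gamma-2\epsilon}$ uniformly in $s,t\in[0,T]$. Also $g_t\prec1$. By Markov's inequality, the following hold with probability at least $1-C/n$:
\begin{equation}\label{eq:good}
\begin{gathered}
\|g\|_{L^2[0,T]}\le n^\epsilon\sqrt T,\qquad\max_j\|\cE(t_j,\cdot)\|_{L^2[0,T]}\le Tn^{-\gamma-\epsilon},\\
\|\cE\|_{L^2([0,T]^2)}\le T^{3/2}n^{-\gamma-\epsilon}\le n^{-\epsilon}.
\end{gathered}
\end{equation}
This event depends only on $(\Theta_0,D)$. We work on it in Step 2.

\paragraph{Step 2: the flow stays near the free rotation.} Let $\tau$ be the first time at which $|\Delta_t|=r$, or $\tau=T$ if there is none in $[0,T]$. Let $t\le\tau$. The chain rule gives $f_t=g_t+\bar J_t\Delta_t$, where $\bar J_t=\int_0^1J(\xi_t+u\Delta_t)\dif u$. We have $\|\bar J_t-J_t^0\|\le\eta_t$, and $\|J_s-J_s^0\|\le\eta_s$ for $s\le t$. By Eq.~\eqref{eq:duhamel}, the continuous function $e:=f-g+R*p$ satisfies
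\begin{equation}\label{eq:e}
|e_t|\le\int_0^t\cE(t,s)|p_s|\dif s .
\end{equation}
Since $\ell$ is nonnegative, convex and $\beta$-smooth,
\[
|p_s|^2/(2\beta)\le\ell(f_s)\le\ell(0)+\langle p_s,f_s\rangle .
\]
Insert $f=g+e-R*p$ and integrate. With norms in $L^2[0,t]$, we get
\[
\frac{\|p\|^2}{2\beta}+Q_t(p)\le T\ell(0)+\|p\|\|g\|+n^{-\epsilon}\|p\|^2 .
\]
For large $n$ it follows that $\|p\|^2+Q_t(p)\le Cn^{2\epsilon}T$. As $\cU$ is an orthogonal group, Eq.~\eqref{eq:duhamel} gives
\[
|\Delta_t|^2=\iint_{[0,t]^2}p_s^\top J_s\,\cU_{s-s'}J_{s'}^\top p_{s'}\dif s\dif s'\le2Q_t(p)+n^{-\epsilon}\|p\|^2\le Cn^{2\epsilon}T<r^2 .
\]
Hence $\tau=T$. By the definition of $e$ we have $f=\mathsf F[g+e]$. Lemma~\ref{lem:stable} and Eqs.~\eqref{eq:good} and~\eqref{eq:e} now yield
\begin{equation}\label{eq:path}
|f_{t_j}-\mathsf F[g]_{t_j}|\le|e_{t_j}|+C\|e\|_{L^2[0,T]}\le CT^2n^{-\gamma}\qquad(j\in[m]).
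\end{equation}

\paragraph{Step 3: replacing $g$ by $G$.} Condition on $D$ and the initial hidden weights. Then $g$ is linear in the initial readout, so it is a centered Gaussian element of $\mathcal X$. Its covariance at $(t,x)$ and $(s,x')$ is
\[
\big\langle z^L(x;\xi_t),\,De^{-\lambda(t-s)A}D\,z^L(x';\xi_s)\big\rangle .
\]
Let $\Xi(t,s)$ be this matrix minus $\E[G_tG_s^\top]$. By Eq.~\eqref{eq:fwd}, the unconditional second moment satisfies $\E\|\Xi(t,s)\|^2\le CTn^{-2\gamma}$. Therefore
\[
\Lambda(t,s):=\|\Xi(t,s)\|+\|\Xi(t,\cdot)\|_{L^2}+\|\Xi(\cdot,s)\|_{L^2}+\|\Xi\|_{L^2([0,T]^2)}
\]
has $\E\Lambda(t,s)\le CT^{3/2}n^{-\gamma}$.

The map $F\mapsto F+R*\nabla\ell(F)$ is $C^2$ on $\mathcal X$. Its derivative is the identity plus a Volterra operator, hence invertible. So its inverse $\mathsf F$ is $C^2$. Fix any base point $Z\in\mathcal X$, and let $\mathsf F'$ and $\mathsf F''$ be the derivatives there. Lemma~\ref{lem:stable} and the Riesz representation theorem give
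\begin{equation}\label{eq:F1}
(\mathsf F'h)_t=h_t+\int_0^tk_t(s)h_s\dif s,\qquad\|k_t\|_{L^2}\le C,
\end{equation}
with $C$ independent of $Z$. Differentiating the equation twice gives
\[
\mathsf F''[h,h]=-\mathsf F'(R*b),\qquad b_s=\nabla^3\ell(\mathsf F[Z]_s)\big[(\mathsf F'h)_s,(\mathsf F'h)_s\big].
\]
Thus $\mathsf F''[h,h]_t$ is a linear function of $b$, of norm at most $C\sqrt T$ on $L^1[0,T]$.

Let $\Psi(Z)=\psi(\mathsf F[Z]_{t_1},\dots,\mathsf F[Z]_{t_m})$. It is $C^2$ with bounded derivatives. Take $G$ independent of $g$, and let $\hat g,\hat G$ be independent copies, all under the conditional law. Gaussian integration by parts along $Z_u=\sqrt u\,g+\sqrt{1-u}\,G$ gives
\[
\E\Psi(g)-\E\Psi(G)=\frac12\int_0^1\E\big(\Psi''(Z_u)[\hat g,\hat g]-\Psi''(Z_u)[\hat G,\hat G]\big)\dif u .
\]
Fix $Z_u$ and average over $\hat g$ and $\hat G$. By Eq.~\eqref{eq:F1}, the matrices $\E[(\mathsf F'h)_t(\mathsf F'h)_s^\top]$ for $h=\hat g$ and $h=\hat G$ differ by at most $C\Lambda(t,s)$. By the chain rule, the integrand is therefore bounded in absolute value by
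\[
C\sum_{i,j\in[m]}\Lambda(t_i,t_j)+C\sqrt T\int_0^T\Lambda(s,s)\dif s .
\]
Removing the conditioning gives $|\E\Psi(g)-\E\Psi(G)|\le CT^3n^{-\gamma}$. Together with Eq.~\eqref{eq:path} and the probability of the good event, this proves Eq.~\eqref{eq:main}.

\paragraph{Step 4: kernels and limiting properties.} For fixed $T$, Step 2 gives $\sup_{t\le T}|\Delta_t|\le r$ with probability tending to one, and $rn^{-\kappa/2}$ decays polynomially. By Lemma~\ref{lem:pert} we may replace $\Theta$ by $\xi$ in Eq.~\eqref{eq:kernels}, which then follows from Lemma~\ref{lem:two}.

Part (i) holds because $\rho(0)=1$, and because $G$ is constant in time when $\lambda=0$. For the sign matrix,
\[
|\lambda|\int_0^tR(s)\dif s=\sum_k(1-e^{-k|\lambda|t})K_k\to\KG .
\]
The convergence of $\mathrm{Law}(F_t)$ follows from Eq.~\eqref{eq:w2}, whose proof in Appendix~\ref{app:conv} uses only Eq.~\eqref{eq:volterra}. \qed

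\section{Full Proof of Proposition~\ref{prop:scalar}}\label{app:scalar}
Here constants may depend on $t$. Write $\Theta_s=(1-\lambda s)\Theta_0+\Delta_s$, so that $\dot\Delta_s=-\nabla\mathcal L(\Theta_s)$. Put $X=1+|f(\Theta_0)|+|f(-\Theta_0)|$. With probability tending to one, $X\le n^{1/100}$ and the initial $\|W^l\|$ and $|w|$ are at most $3\sqrt n$. On this event, all Jacobians are bounded by $C$ within distance $\sqrt n$ of $(1-\lambda s)\Theta_0$, for $s\le t$.

By positive homogeneity, $|f((1-\lambda s)\Theta_0)|\le CX$. Hence $|\dot\Delta_s|\le C(X+|\Delta_s|)$ as long as $|\Delta_s|\le\sqrt n$, and Gr\"onwall's inequality gives $|\Delta_t|\le Cn^{1/100}$. Thus $\Theta_t/|1-\lambda t|$ lies within $Cn^{1/100}$ of the standard Gaussian vector $\operatorname{sgn}(1-\lambda t)\Theta_0$. Both $z^L$ and $\nabla f$ are positively homogeneous of degree $L$. The claim follows from Lemma~\ref{lem:pert} and from Lemma~\ref{lem:two} with $U=I$ and $c=1$. \qed

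\section{Full Proof of Theorem~\ref{thm:order}}\label{app:order}
Let $\Pi$ be the coordinate projection onto $\mathcal I$, and extend $y$ by zero. Eq.~\eqref{eq:volterra} becomes
\[
(F-y)+(R\Pi)*(F-y)=G-y .
\]
The kernel $R$ is integrable, since $\|R(t)\|\le|\rho(\lambda t)|\tr\KT$. For $\operatorname{Re}z>0$,
\[
\operatorname{Re}\int_0^\infty e^{-zt}\rho(\lambda t)^k\dif t=\int\operatorname{Re}\frac1{z-\mathrm i\lambda\omega}\,\mu^{*k}(\dif\omega)\ge0 .
\]
So the Laplace transform $\hat R(z)$ has positive semidefinite Hermitian part, and by continuity this holds for $\operatorname{Re}z\ge0$. On that half-plane, $\det(I+\hat R\Pi)=\det(I+\Pi\hat R\Pi)\ne0$.

The Paley--Wiener theorem~\cite[Chapter 2, Theorem 4.1]{gls} states that an integrable matrix kernel with this property has an integrable resolvent $q$. Thus
\[
F_t-y=G_t-y-\int_0^tq(s)(G_{t-s}-y)\dif s,\qquad I-\hat q(0)=(I+\hat R(0)\Pi)^{-1}.
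\]
Extend $G$ to a stationary process on $\R$. The right side has the law of $G_0-y-\int_0^tq(s)(G_{-s}-y)\dif s$, which converges in $L^2$ to a Gaussian vector. The limiting mean of $F_t$ is $y-(I+\hat R(0)\Pi)^{-1}y$. Since $\hat R(0)=K_\mu/|\lambda|$, this is the stated predictor.

(i) Let $b=1/(1-\nu)\in(0,2]$ and $\rho(t)=\exp(-|\Gamma(1+1/b)\,t|^b)$. This is the characteristic function of a symmetric stable law, which satisfies the tail condition with $\alpha=\min(b,1)$. We have $\int_0^\infty\rho^k=k^{-1/b}$, so $a_k=k^\nu$.

(ii) Since $\rho\in L^1$, the law $\mu$ has a density. Hence there are $t_0,c_0>0$ such that $0\le\rho(t)\le e^{-c_0t^2}$ on $[0,t_0]$, and $\theta:=\sup_{t\ge t_0}|\rho(t)|<1$. Therefore $|a_k|\le C\sqrt k+k\theta^{k-1}\|\rho\|_{L^1}$.

(iii) A nonincreasing integrable $\rho$ is nonnegative. The image of the measure $\rho(t)\dif t$ on $[0,\infty)$ under $\rho$ is a measure on $[0,1]$ whose moment of order $k-1$ is $a_k/k=1/k$. It is therefore Lebesgue measure. So for $0<c<1$, the set $\{t\ge0:\rho(t)>c\}$ has length $\int_c^1\dif u/u=-\log c$. By monotonicity and continuity, $\rho(t)=e^{-t}$ for $t\ge0$. \qed

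\section{Full Proof of Theorem~\ref{thm:conv}}\label{app:conv}
Eq.~\eqref{eq:volterra} depends only on $|\lambda|$, so take $\lambda>0$. We represent the law of its solution by an auxiliary diffusion.

\paragraph{Step 1: a Markov representation.} Fix $M\ge1$. For $y=(y^1,\dots,y^M)\in(\R^N)^M$, put
\[
X(y)=\sum_{k\le M}K_k^{1/2}y^k,\qquad\Phi(y)=\frac{|y|^2}2+\frac{\ell(X(y))}\lambda .
\]
With independent Brownian motions $B^k$ and independent standard Gaussian initial values, let
\begin{equation}\label{eq:sde}
\dif Y_t^k=-k\lambda\,\nabla_{y^k}\Phi(Y_t)\dif t+\sqrt{2k\lambda}\,\dif B_t^k .
\end{equation}
This diffusion is reversible for $P_M\propto e^{-\Phi}$. The image of $P_M$ under $X$ is proportional to $e^{-\ell/\lambda}\mathcal N(0,\sum_{k\le M}K_k)$, and it converges weakly to $\pi_\lambda$ as $M\to\infty$. Variation of constants gives
\[
X(Y_t)=G_t^M-\int_0^t\sum_{k\le M}k\,e^{-k\lambda(t-s)}K_k\,\nabla\ell(X(Y_s))\dif s,\qquad G_t^M=\sum_{k\le M}K_k^{1/2}O_t^k ,
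\]
where the $O^k$ are independent stationary Ornstein--Uhlenbeck processes with covariance $e^{-k\lambda|t-s|}I$. As $M\to\infty$, $G_t^M$ converges in $L^2$, uniformly in $t$, to a version of $G$. The truncated kernel converges uniformly to $R$. By Gr\"onwall's inequality, $X(Y_t)\to F_t$ in $L^2$, uniformly on bounded time intervals.

\paragraph{Step 2: contraction.} The function $\Phi$ is $1$-strongly convex. Therefore $P_M$ satisfies the Poincar\'e inequality with constant $1$ and Talagrand's inequality $\mathcal W_2^2(\cdot,P_M)\le2\,\mathrm{KL}(\cdot\,\|\,P_M)$~\cite{bgl}. Using $\ell\ge0$ and then Jensen's inequality,
\[
\mathrm{KL}(\mathcal N(0,I)\,\|\,P_M)\le\E\ell(G_0^M)/\lambda\le\E\ell(G_0)/\lambda .
\]
Let $\tilde Y$ be a stationary solution of Eq.~\eqref{eq:sde} with the same Brownian motions, whose initial value is optimally coupled to $Y_0$. Then $u=Y-\tilde Y$ satisfies $\E|u_0|^2\le2\E\ell(G_0)/\lambda$ and
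\[
\frac{\dif}{\dif t}\sum_k\frac{|u^k|^2}k=-2\lambda\langle u,\nabla\Phi(Y)-\nabla\Phi(\tilde Y)\rangle\le-2\lambda|u|^2\le-2\lambda\sum_k\frac{|u^k|^2}k .
\]
By the Cauchy--Schwarz inequality, $|X(u)|^2\le\|\sum_kkK_k\|\sum_k|u^k|^2/k$. Hence
\begin{equation}\label{eq:couple}
\E|X(Y_t)-X(\tilde Y_t)|^2\le2\lambda^{-1}\|\KT\|\,\E\ell(G_0)\,e^{-2\lambda t}.
\end{equation}
Let $M\to\infty$. Since $\mathcal W_2$ is lower semicontinuous under weak convergence, Eq.~\eqref{eq:w2} follows. Combining it with Eq.~\eqref{eq:main} for $m=1$ gives Eq.~\eqref{eq:ensemble}.

\paragraph{Step 3: time averages.} The Dirichlet form of Eq.~\eqref{eq:sde} is $\lambda\sum_kk\int|\nabla_{y^k}\,\cdot\,|^2\dif P_M$, so its spectral gap is at least $\lambda$. The covariance of $\psi(X(\tilde Y_t))$ and $\psi(X(\tilde Y_s))$ is then at most $e^{-\lambda|t-s|}$. Thus $T^{-1}\int_0^T\psi(X(\tilde Y_t))\dif t$ has variance at most $2/(\lambda T)$. By Eq.~\eqref{eq:couple}, replacing $\tilde Y$ by $Y$ changes this average by at most $C/T$ in $L^2$. Both bounds are uniform in $M$. With $\bar\psi=\psi-\int\psi\dif\pi_\lambda$, letting $M\to\infty$ gives
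\[
\frac1{T^2}\iint_{[0,T]^2}\E[\bar\psi(F_t)\bar\psi(F_s)]\dif t\dif s\le\frac CT .
\]
The function $(a,b)\mapsto\bar\psi(a)\bar\psi(b)$ is a bounded multiple of a test function. By Eq.~\eqref{eq:main} with $m=2$, replacing $F_t,F_s$ by $f(\Theta_t),f(\Theta_s)$ changes the integrand by at most $CT^3n^{-\gamma}$. This proves Eq.~\eqref{eq:ergodic}. \qed

\end{document}
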